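\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Noise Tolerant Learning of Linear Classifiers on Arbitrary Real Features in Time $2^{\tO(\sqrt d)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk minimization under 0-1 loss tolerates label noise that defeats the usual convex losses, but the
direct way of carrying it out takes time exponential in the dimension $d$. In this paper we show that
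the exponent can be reduced to about $\sqrt d$. For every fixed $\varepsilon>0$ we give an algorithm that
runs in time $2^{\sqrt d(\log d)^{O(1)}}$ and returns a classifier whose 0-1 risk is within
$\varepsilon$ of that of the best linear classifier. The distribution of the examples on
$\Re^d\times\{-1,1\}$ is arbitrary. There is no condition on the margin, the weights or the precision of
the features. As a consequence, a linear classifier can be recovered to any fixed accuracy in the same
time under any non-uniform label noise whose rate is bounded away from one half.
\end{abstract}

\section{Introduction}
Class labels in a training set are often wrong, and the chance of a wrong label usually depends on where
the example lies. Manwani and Sastry \cite{MS} asked which loss functions make risk minimization
insensitive to such noise. They showed that the 0-1 loss tolerates uniform noise, and that it tolerates
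non-uniform noise if some classifier in the family fits the clean labels. They also showed that the
common convex losses lack the second property. Their paper closes by asking for more efficient ways of
minimizing the 0-1 risk.

We take up this question for linear classifiers. Exhaustive search comes within $\varepsilon$ of the least
risk in time $(d/\varepsilon)^{O(d)}$. We obtain the same guarantee in time $2^{\sqrt d(\log d)^{O(1)}}$
for every fixed $\varepsilon$, with no assumption on the data. The classifier that we return need not be
linear. In the language of learning theory, this is distribution-free agnostic learning of halfspaces
over $\Re^d$.

The proof has three parts. First, any distribution can be split into pieces on which a weak Gaussian
observation of the feature vector says little about any function of it. On such a piece, the unknown
linear function either has a useful margin or can be guessed approximately with about $\sqrt d$ bits.
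Second, real features may involve arbitrarily many scales, and we cannot pay $\sqrt d$ bits for each. We
give a filtering procedure that passes through all of them for about $\sqrt d$ bits in total, provided
that the points with large values are spread evenly over the pieces. Third, when they are not spread
evenly, we move to a piece on which the unknown classifier is better correlated with the labels.

In section~2 we review earlier work and formulate the problem. In section~3 we prove the main theorem.
We apply it to noisy labels in section~4 and conclude in section~5.

\section{Noise Tolerant Learning of Linear Classifiers}
If the clean labels are linearly separable and the noise is uniform, polynomial time suffices
\cite{BFKV}. Non-uniform noise with rates at most $\eta<1/2$ is also known as Massart noise. Under it,
risk $\eta+\varepsilon$ can be reached in polynomial time \cite{DGT}. This does not recover the clean
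classifier, and there is cryptographic evidence that no polynomial time algorithm does \cite{DKMR}.
Further noise tolerant losses are given in \cite{GMS}, but they are not convex.

For arbitrary labels, regression methods work under special feature distributions \cite{KKMS} or under a
margin condition \cite{SSS}. Two recent results need neither. Alman, Patel and Servedio \cite{APS} learn
functions of a fixed number of halfspaces on $\Re^d$ in time $2^{\sqrt d(\log d)^{O(1)}}$, but only from
noise-free labels. Esfandiari and Hajiaghayi \cite{EH} allow arbitrary labels and obtain time
$2^{O(d/\log\log d)}$. Their method covers compositions of many halfspaces, but it is restricted to binary
features.

We use the setting of \cite{MS}. A feature vector $x\in\Re^d$ has a clean label $y_x$, and the learner
sees a label $\hat y_x$ that differs from it with probability $\eta_x$. For a classifier $h$, put
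\[
R(h)=P[h(x)\ne y_x],\qquad R^\eta(h)=P[h(x)\ne \hat y_x].
\]
Until section~4 the law of $(x,\hat y_x)$ is arbitrary.

{\bf Definition~1}: A learner \emph{minimizes the 0-1 risk to within $\varepsilon$} if, from independent
examples $(x,\hat y_x)$, it returns $h$ with $R^\eta(h)\le\inf_fR^\eta(f)+\varepsilon$. The infimum is
over all linear classifiers $f(x)=\sign(\ip wx+b)$.

We count operations on real numbers. Elementary functions and Gaussian samples have unit cost, and
eigendecompositions take polynomial time. Besides textbook facts, we use the following algorithmic form
of Forster's transform \cite{Forster}. It is due to Diakonikolas, Tzamos and Kane \cite{DTK}; see
\cite[Theorem~8]{APS} for this formulation.

{\bf Fact~1}: Given a multiset $S$ of nonzero vectors in $\Re^d$, one can find in randomized polynomial
time a nonzero subspace $V$ containing at least $|S|\dim V/d$ of them, and an invertible map $A$ of $V$,
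with the following property. The second moment matrix of the vectors $Ax/|Ax|$, $x\in S\cap V$, has all
its eigenvalues on $V$ between $1/(2\dim V)$ and $3/(2\dim V)$.

Several ideas below come from elsewhere. Forster's transform is combined with a lucky Gaussian guess in
\cite{APS}, and Gaussian reweighting gives a square root exponent in \cite{BKS}. Splitting a measure at
small information cost follows Eldan \cite{Eldan}, and the contraction coefficient that we control is
studied in \cite{KO}. Random contraction is a standard tool for tensors \cite{MSS}. Our filtering steps
descend from the outlier removal methods of \cite{DV,DKKLMS}.

\section{Risk Minimization Under 0-1 Loss}
In this section we prove the following result.

\begin{theorem}\label{main}
Let $d\ge4$ and $0<\varepsilon,\delta\le1/2$. There is a learner that, for every distribution on
$\Re^d\times\{-1,1\}$, minimizes the 0-1 risk to within $\varepsilon$ with probability at least
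$1-\delta$. Its sample size, its running time and the time needed to evaluate its output are at most
\[
\exp\big(\sqrt d\,(\log d)^{O(\log(2/\varepsilon))}\big)\cdot\mathrm{poly}(\log(1/\delta)).
\]
\end{theorem}

Call a quantity \emph{mild} if it is at most $(\log d)^{O(\log(2/\varepsilon))}$. Thus $1/\varepsilon$ is
mild. The notation $\tO$ hides mild factors. If one of the mild quantities fixed below exceeds $d^{0.01}$,
exhaustive search already meets the bound. So we assume that none does, and that $d$ is large. We write
$c$ and $C$ for sufficiently small and sufficiently large absolute constants. The norm $|\cdot|$ is
Euclidean, also for matrices and tensors. Logarithms are to base 2, except in the divergence $\KL$.

\subsection{Guesses and Splits}
We append a constant feature, so that a linear classifier is $\sign t$ with $t(x)=\ip wx$. Fix
$m\le2^{\tO(\sqrt d)}$ points, treating repeated points as distinct. All distributions below are on these
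points. After a small perturbation of $w$, we may assume that $t$ vanishes at none of them. The learner
has the points but not $w$. An object is \emph{known} if the learner can compute it in time
$2^{\tO(\sqrt d)}$ from the points and its earlier guesses.

{\bf Definition~2}: A random object, whose law may depend on $w$, \emph{costs $b$} if this law is at most
$2^bQ$, where the learner can sample from $Q$ in time $2^{\tO(\sqrt d)}$.

Costs add when objects are chosen one after another. We use the following rules freely.
\begin{itemize}
\item A sample from a known distribution is free. A member of a known list of length $n$ costs $\log n$.
\item A number bounded by $d^{O(1)}$ costs $O(\log d)$ to precision $d^{-O(1)}$. Numerical parameters that
depend on $w$ are rounded and guessed in this way.
\item Conditioning on an event of probability $p$ adds $\log(1/p)$.
\item A sample from $N(u,I/b)$, conditioned on a suitable event of probability $0.99$, costs
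$O(1+b|u|^2)$. This follows by comparing its density with that of $N(0,I/b)$.
\end{itemize}
None of our costs will depend on $m$.

A \emph{split} of $\nu$ is a representation $\nu=\sum_Pp_P\nu_P$ as a mixture of \emph{pieces}. Its
\emph{information} is $\sum_Pp_P\KL(\nu_P\|\nu)$. Information adds, in expectation, under repeated
splitting. For a split by the value of a discrete variable, it equals the entropy of that variable.

\subsection{Regular Pieces}
For a random vector $Y$ put $G_s=\sqrt s\,Y+N$, where $N$ is an independent standard Gaussian. Let
\[
\chi(s)=\sup_\psi\frac{\Var E[\psi(Y)\mid G_s]}{\Var\psi(Y)}=\sup_f\frac{\Var E[f(G_s)\mid Y]}{\Var f(G_s)} .
\]
This is the squared maximal correlation of $Y$ and $G_s$, and it is nondecreasing in $s$. We recall the
filtering identities (see, e.g., \cite{GSV,KO})
\begin{equation}\label{filter}
\frac{d}{ds}\Var E[\psi\mid G_s]=E|\Cov(\psi,Y\mid G_s)|^2,\qquad
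\KL(G_s\|N)=\frac12\int_0^sE\big|E[Y\mid G_u]\big|^2du .
\end{equation}
Differentiating a conditional cumulant in $G_s$ gives $\sqrt s$ times the cumulant with $Y$ as one further
argument.

{\bf Definition~3}: A centered vector $Y$ is \emph{$\tau$-regular} if $\Cov Y\preceq2I$ and
$\chi(\tau)\le C_0\tau\log d$. Here $C_0$ is an absolute constant fixed by the next lemma.

\begin{lemma}\label{regular}
Let $X$ be a known function with values in $\Re^r$, $r\le d$, and let $\nu$ be known with $E_\nu|X|^2\le2r$.
Let $1/d\le\tau\le1$ with $\tau r=\tO(\sqrt d)$, and let $\zeta\le1$ with $1/\zeta$ mild. There is a known
split of $\nu$ into at most $m+2$ pieces, with information $\tO(1+\tau r)$, in which pieces of total weight
at least $0.98$ are \emph{regular}. This means that $|X|^2\le200r$ on the piece, and that there are a known
$\tau$-regular function $Y$ and a known symmetric matrix $A$ with
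\[
\Cov(X-AY)\preceq\zeta^2I,\qquad |Au|=O(|u|+\sd\ip uX)\quad\text{for all }u .
\]
\end{lemma}
\begin{IEEEproof}
Split off the points with $|X|^2>R^2:=200r$, which have mass at most $0.01$. Let $\nu_0$ be the
distribution of the rest. Put
\[
J=\lceil\log d\rceil,\qquad\lambda=\frac{c\zeta}{J^2\tau},\qquad s_j=\tau(1+j/J),\qquad
a_j=2^{-j}\lambda/\tau\quad(0\le j\le J).
\]
For any $\nu$ on the support of $\nu_0$, let $U(\nu)$ be the minimum of
\begin{equation}\label{energy}
E|X-Y|^2+\sum_ja_j\KL(G_{s_j}\|N)+9R^2\big(|EY|^2+|(EYY^T-I)_+|^2\big)
\end{equation}
over random vectors $Y$ coupled with $X\sim\nu$. This expression is convex and lower semicontinuous in the
coupling, and its first term gives tightness. So the minimum is attained. Taking $Y=0$ shows that
$0\le U\le R^2$. Hence the minimizer has $|EY|\le1/3$ and $EYY^T\preceq\frac43I$.

(a) \emph{The minimizer.} For a function $f$ of $G_s$ write $\bar f(y)=Ef(\sqrt s\,y+N)$. Let $f_j$ be the
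log-density of $G_{s_j}$ relative to $N$. It is convex, with gradient $\sqrt{s_j}E[Y\mid G_{s_j}]$. The
derivative of the last two terms of (\ref{energy}) with respect to the law of $Y$ is the convex function
\[
\Phi(y)=\sum_ja_j\bar f_j(y)+2\ip by+y^THy,\qquad b=9R^2EY,\quad H=18R^2(EYY^T-I)_+ .
\]
By optimality, $Y$ minimizes $|X-y|^2+\Phi(y)$. Thus $Y$ is a 1-Lipschitz function of $X$, $|Y|\le3R$, and
\begin{equation}\label{prox}
X=(I+H)Y+b+\tfrac12\sum_ja_js_j\,E\big[E[Y\mid G_{s_j}]\mid Y\big].
\end{equation}

Call $\nu$ \emph{final} if $a_j\chi(s_j)\le CJ\lambda$ for all $j$. Then $\chi(\tau)\le CJ\tau$. Also, the
last term of (\ref{prox}) has standard deviation $O(J^2\lambda\tau)\le\zeta/2$ in every direction. Take
$A=I+H$. On the range of $H$ we have $\Cov Y\succeq\frac89I$. So
$|Hu|=O(\sd\ip{Hu}Y)=O(|u|+\sd\ip uX)$. After centering $Y$, a final distribution is therefore regular.

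(b) \emph{Splitting a distribution that is not final.} Choose $j$ to maximize $a_j\chi(s_j)$ and write
$\chi=\chi(s_j)$. Since $a_J\le\lambda$, we have $j<J$. Also $\chi(s_{j+1})\le2\chi$ and $\chi\ge CJ\tau$.
Let $\psi$ be centered, of variance one, and extremal for $\chi(s_j)$. By (\ref{filter}) and the mean value
theorem, there is $s\in[s_j,s_{j+1}]$ for which $f=E[\psi\mid G_s]$ satisfies
\[
\chi\le\Var f\le2\chi,\qquad E|\nabla f|^2\le2J\chi .
\]
Let $g$ be $f-\ip{E\nabla f}{G_s}$, centered. Note that $\sd\bar f\ge E\psi\bar f=\Var f$, and that
$\nabla\bar g=\sqrt s\,\overline{\nabla g}$ with $\nabla g$ centered. Hence
\begin{equation}\label{gbounds}
\Var g=O(J\chi),\qquad E|\nabla\bar g|^2\le8J\tau\chi^2,\qquad
\sd\bar g\ge\chi-\sqrt{6J\tau\chi}\ge\chi/2 .
\end{equation}
By conditional expectation we regard $g$ as a function of $G_{s_{j+1}}$. This preserves $\bar g$ and does
not increase $\Var g$.

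Put $\nu_\pm=(1\pm\delta\,\bar g(Y)/\sd\bar g)\nu$ for a small $\delta>0$. To bound $U(\nu_\pm)$ from below,
apply the Donsker--Varadhan inequality to the divergence of index $j+1$, with test function
$f_{j+1}\pm\kappa g/a_{j+1}$. Replace the other nonlinear terms of (\ref{energy}) by their tangents. This
gives
\[
U(\nu_\pm)\ge E_{\nu_\pm}\min_y\big[|X-y|^2+\Phi(y)\pm\kappa\bar g(y)\big]
-a_{j+1}\ln Ee^{\pm\kappa g/a_{j+1}}-\mathrm{const},
\]
with equality at $\delta=\kappa=0$. Since $\Phi$ is convex, the perturbation changes the inner minimum by at
least $\pm\kappa\bar g(Y)-\kappa^2|\nabla\bar g(Y)|^2/4-O(\kappa^3)$. Averaging over the two signs and
optimizing $\kappa$, we get
\[
\frac{U(\nu_+)+U(\nu_-)}2-U(\nu)\ge
\frac{\delta^2\Var\bar g}{2\Var g/a_{j+1}+E|\nabla\bar g|^2}-O(\delta^3).
\]
By (\ref{gbounds}), the coefficient of $\delta^2$ is at least $1/O(J/(a_j\chi)+J\tau)\ge3\lambda$. The
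average of $\KL(\cdot\|\nu_0)$ increases by at most $\delta^2$. So, for small $\delta$, the split increases
the average of $\Psi=U-\lambda\KL(\cdot\|\nu_0)$ by at least $\lambda\delta^2$.

(c) \emph{Iteration.} Start with $\nu_0$. While the pieces that are not final have weight above $0.01$, split
all of them. After each round, use Carath\'eodory's theorem to retain $m+1$ pieces with the same mixture
and the same average $\Psi$. This average stays in $[0,R^2]$. So there are $O(R^2/(\lambda\delta^2))$ rounds,
and the information is at most $R^2/\lambda=\tO(\tau r)$.

(d) \emph{Computation.} Let $M$ stand for any bound of the form $2^{O(\tau R^2)}d^{O(1)}$. Jensen's inequality
bounds the density of $G_s$ from below. It follows that the kernel of
$\psi\mapsto E[E[\psi\mid G_s]\mid Y]$ is bounded by $M$, and is $M$-Lipschitz in $Y$ in mean square. The
extremal $\psi$ is an eigenfunction of this kernel, so it too is bounded by $M$. So are the constants in the
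cubic error terms, and we can take $\delta=1/M$.

The Frank--Wolfe method, on couplings with $|Y|\le3R$, minimizes (\ref{energy}) to accuracy $1/M$ in time
$\mathrm{poly}(M,m)$. Indeed, the curvature is at most $M$, and each step minimizes convex functions
$|X-y|^2+\Phi(y)$ whose Gaussian integrals can be estimated by sampling. By strong convexity of these
functions, a coupling with excess value $e$ is within $\sqrt e$ of the minimizer in $L^2$. So $Y$, $H$, $\chi$
and a nearly extremal $\psi$ are obtained to accuracy $1/M$, and $s$ is found on a grid. The inequalities in
(a) and (b) allow these errors.
\end{IEEEproof}

\subsection{Linear Functions Without a Margin}
We now show that a linear function of a regular vector can be guessed cheaply if it puts substantial mass on a
very short interval. The guess is the weight vector plus a large Gaussian error. The concentration lets the
learner compute this error and subtract it.

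\begin{lemma}\label{atom}
Let $\tau=c\varepsilon/\sqrt{d\log d}$. There is $\Delta>0$, with $1/\Delta$ mild, such that the following
holds. Let $Y$ be known and $\tau$-regular, and let $|u|=O(1)$. Suppose that
$P[|\ip uY-t_0|\le2\Delta]\ge\varepsilon/10$ for some $t_0$. Then there are a known event $\mathcal G$ of
probability at least $0.99$, and a vector $v$ of cost $\tO(\sqrt d)$, with
$E[\ip{u-v}Y^2\mid\mathcal G]\le10^{-4}$.
\end{lemma}
\begin{IEEEproof}
(a) \emph{Moments.} Put $s=\tau/4$ and $\ell_\psi(g)=E[\psi(Y)e^{\sqrt s\ip gY-s|Y|^2/2}]$. The set
$\mathcal K=\{\ell_1\le2000/\varepsilon\}$ is convex and has Gaussian measure at least $1-\varepsilon/2000$. By
(\ref{filter}), $\KL(G_\tau\|N)=O(\tau^2d\log d)$. So Pinsker's inequality gives
$P[G_\tau\in\mathcal K]\ge1-\varepsilon/1000$.

Using sampling, choose a set $\mathcal G$ that contains every value $y$ with
$P[\sqrt\tau y+N\in\mathcal K]\ge0.9$, and no value for which this probability is below $3/4$. Then
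$P[Y\in\mathcal G]\ge1-\varepsilon/100$. For $y,y'\in\mathcal G$, convexity gives
$P[\sqrt s(y+y')+N\in\mathcal K]\ge1/2$. Hence, for $y\in\mathcal G$,
\[
2000/\varepsilon\ge E\big[(\ell_1 1_{\mathcal K})(\sqrt s\,y+N)\big]\ge\tfrac12E\big[1_{\mathcal G}(Y)e^{s\ip yY}\big].
\]
Let $\psi$ be supported on $\mathcal G$ with $E\psi^2\le1$. In Gaussian measure,
$\|\ell_\psi\|_2^2=E[\psi(Y)\psi(Y')e^{s\ip Y{Y'}}]$, where $Y'$ is an independent copy. By Schur's test this is
at most $4000/\varepsilon$. If $E\psi=0$, regularity also gives $\|\ell_\psi\|_1^2=O(\tau\log d)$. In that case,
Gaussian hypercontractivity and H\"older's inequality give, with $\beta=1/\log d$,
\[
\sum_k\frac{(\beta s)^k}{k!}|E\psi Y^{\otimes k}|^2\le\|\ell_\psi\|_{1+\beta}^2=O(\tau\log d).
\]
From now on we condition on $\mathcal G$. With $\lambda=1/(\beta s)=\tO(\sqrt d)$, we have shown that
\begin{equation}\label{moments}
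|E\psi Y^{\otimes(k+1)}|^2\le O(\log^2d)(k+1)!\,\lambda^kE|\psi|^2\quad\text{if }E\psi=0,\qquad
|EY^{\otimes(k+1)}|^2\le d\,(k+1)!\,\lambda^k .
\end{equation}

(b) \emph{Frequencies.} Let $J=2\lceil\log d\rceil$, $M=160J^3$ and $t'=\ip uY-t_0$. By the pigeonhole principle
there is $\Delta'=2\Delta M^i$, with $i=O(\log(2/\varepsilon))$, such that
\[
P[|t'|\le M\Delta']\le1.1p,\qquad\text{where }p=P[|t'|\le\Delta']\ge\varepsilon/20 .
\]
Put $\Xi=1/(10\Delta')$ and $h=\Xi/(8J^2)$. Let $\upsilon$ be a sum of $J$ independent variables uniform on
$[-h/J,h/J]$. Its characteristic function is at most $2^{-J}$ in modulus beyond $M\Delta'$. So for $|\xi|\le\Xi$,
\[
\mathrm{Re}\,Ee^{i(\xi+\upsilon)t'}\ge0.9p-0.1p-2^{-J}\ge\varepsilon/40 .
\]
Write $\varphi(\xi)=Ee^{i\xi\ip uY}$. It follows that there are $O(J^2)$ nodes $\xi_l\in[-\Xi,\Xi]$ with
$|\varphi(\xi_l)|\ge\varepsilon/40$, such that every point of the interval is within $\Xi/(2J^2)$ of a node. By
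Markov's inequality for polynomials, $|Q'(0)|\le(2J^2/\Xi)\max_l|Q(\xi_l)|$ for every $Q$ of degree at most $J$.
By duality there are $c_l$ with $\sum_l|c_l|\le2J^2/\Xi$ and $\sum_lc_lQ(\xi_l)=Q'(0)$ for all such $Q$.

(c) \emph{The guess.} Let $b=4\Xi^2\lambda$. Guess $Z=iu+W$, where $W$ is a circular complex Gaussian vector with
$E|W_j|^2=1/b$. Put $F(z)=E[Ye^{\ip zY}]$ and $\Sigma=EYY^T$. Then
\[
F(\xi Z)=\varphi(\xi)F(\xi W)+E\big[(e^{i\xi\ip uY}-\varphi(\xi))\,Ye^{\xi\ip WY}\big].
\]
Terms of different degrees in $W$ are orthogonal. By (\ref{moments}), for $|\xi|\le\Xi$ the term of degree $k$ in
the last expectation has mean square $O(\log^2d)(k+1)4^{-k}$. Likewise, the terms of $F(\xi W)$ of degree above
$J$ have total mean square at most one. The linear term of $F(\xi W)$ is $\xi\Sigma W$. Therefore
\[
\Sigma Z-\sum_l\frac{c_l}{\varphi(\xi_l)}F(\xi_lZ)=i\Sigma u+e,\qquad
(E|e|^2)^{1/2}=O\Big(\frac{J^2\log d}{\varepsilon\Xi}\Big).
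\]
Choose $\Delta$ so that, for every possible $i$, we have $|e|\le c$ with probability $0.99$, and condition on this
event. Then $1/\Delta$ and $\Xi$ are mild. So $Z$, the nodes and the coefficients together cost $\tO(\sqrt d)$. We
now know a vector $z$ within $c$ of $\Sigma u$. The vector $v=(\Sigma+cI)^{-1}z$ has
$|\Sigma^{1/2}(u-v)|=O(\sqrt c)$, as required.
\end{IEEEproof}

This lemma lets us work through a polynomial range of scales. Call $\nu$ \emph{$b$-resolved} if
$E_\nu|\sign t-p|\le\varepsilon/2$ for some $p$ with the following two properties. It satisfies $|p|\le2$ on the
support of $\nu$. It is a linear combination, with total absolute coefficient at most $2^b$, of a known list of at
most $2^b$ functions bounded by one.

\begin{lemma}\label{resolve}
Let $\nu$ be known, with $|x|^2\le2d$ on its support, and let $\theta>0$. Let $U$ be a known subspace of dimension
$n$ with $\dist(w,U)\le d^7\theta$. There are $b=\tO(n+\sqrt d)$ and a random distribution $\nu'$ of cost $b$ such
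that $E\nu'=\nu$, $E\,\KL(\nu'\|\nu)\le b$, and
\[
P[\nu'\text{ is $b$-resolved}]\ge\nu(|t|\ge\theta)-O(1/d).
\]
\end{lemma}
\begin{IEEEproof}
We split repeatedly and let $\nu'$ be a random piece. Let $t_U$ be the linear function given by the projection of
$w$ on $U$. Then $|t-t_U|\le d^8\theta$.

Draw $d^5$ points from $\nu$. Among those with $|t_U|\le d^8\theta$, name at most $n$ whose projections on $U$ form
a basis of maximal volume for their span. Let $D$ be the set of points whose projections are combinations of this
basis with coefficients in $[-1,1]$. By the sample compression bound, we may condition on $D$ containing all but
mass $d^{-3}$ of $\{|t_U|\le d^8\theta\}$. Also list one halfspace in $U$ for each of the $d^{O(n)}$ dichotomies of
the sample. By the VC bound, we may assume that one of them agrees with $\sign t_U$ up to mass $d^{-3}$. So the
complement of $D$ is resolved, unless its mass is below $1/d$. On $D$ we have $|t|\le d^{10}\theta$.

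Now consider an unresolved piece inside $D$, with $\sigma=\sd t>0$. Let $X$ be the centered and whitened feature
vector, so that $t/\sigma=\ip{u_0}X+\mathrm{const}$ with $|u_0|=1$. Apply Lemma~\ref{regular} with $\tau$ as in
Lemma~\ref{atom} and $\zeta=c\Delta\sqrt\varepsilon$. Pieces of total weight at least $0.97$ are regular and have
$\sd t\le10\sigma$. For each of these there are two cases.

Suppose that $P[|t|\le\Delta\sigma]\le\varepsilon/8$. Clip $t/(\Delta\sigma)$ to $[-1,1]$. Since $|X|=O(\sqrt d)$,
Jackson's theorem approximates this function within $\varepsilon/4$ by a polynomial in $\ip{u_0}X$ of degree
$k=O(\sqrt d/(\Delta\varepsilon))$. Its expansion in the monomials of $X/\sqrt{200d}$ has total coefficient
$d^{O(k)}$. So the piece is resolved.

Otherwise Chebyshev's inequality shows that Lemma~\ref{atom} applies to $u=Au_0$. Split off the complement of
$\mathcal G$, and split $\mathcal G$ by rounding $\ip vY$ to a grid of mesh $0.1$. This has information $O(1)$. The
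new pieces inside $\mathcal G$ have $\sd t\le0.1\sigma$ on average.

The remaining pieces have weight at most $0.04$. By Cauchy--Schwarz, they contribute at most $0.2\sigma$ to the
expected value of $\sd t$. So one round halves $E[1_{\rm unresolved}\sd t]$, and its cost and information are
$\tO(\sqrt d)$. After $O(\log d)$ rounds, the unresolved pieces have $\sd t\le\theta/d$, except for weight $1/d$. If
such a piece has $|Et|\ge\theta/2$, it is resolved by a constant. If not, it gives mass at most $4/d^2$ to
$\{|t|\ge\theta\}$.
\end{IEEEproof}

{\bf Example~1}: Let $x=\sum_i\gamma^ie_{\pi(i)}$, where $\gamma$ is tiny and $\pi$ is a random permutation. If we
split by the largest coordinate, the rest of $x$ has the same form as before. If the coordinates of $w$ are also
widely separated, a vast range of scales can lie above the typical value of $|t|$. Lemma~\ref{resolve} handles only
$O(\log d)$ of these scales. In the next three subsections we construct the subspace $U$ that accounts for the
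others.

\subsection{Functions with Small Support}
\begin{lemma}\label{sparse}
Let $Y$ be known and $\tau$-regular, with $1/d\le\tau\le1/\log^2d$, and let $1/\zeta$ be mild. Let $h$ be a random
variable on the same probability space, with $Eh^2\le1$ and $P[h\ne0]\le q\le c\zeta^4$. Then
$|E[Yh]|=O((q\log d/\tau)^{1/4})$, and a vector within $\zeta$ of $E[Yh]$ costs $\tO(1+q/\tau)$.
\end{lemma}
\begin{IEEEproof}
Write $G=G_\tau$, $\chi=\chi(\tau)$, $\lambda=\log d/\tau$, $t_u=\ip uY$ and $a=E[Yh]$. H\"older's inequality gives
\begin{equation}\label{holder}
|\ip ua|\le(qEt_u^4)^{1/4}.
\end{equation}
For a unit vector $u$, take $f=\ip uG^2$ in the definition of $\chi$. We get
$\tau^2\Var t_u^2\le\chi(\tau^2\Var t_u^2+10)$. Thus $Et_u^4=O(\lambda)$, which proves the first claim.

(a) \emph{A tensor.} Let $T$ be the expectation of the fourth cumulant tensor of $Y$ given $G$. It is known to any
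inverse polynomial accuracy. Put $\bar t=E[t_u\mid G]$. Then
\[
E\bar t^{\,4}\le E\big[\bar t^{\,2}E[t_u^2\mid G]\big]\le\chi Et_u^4+(E\bar t^{\,4}\cdot\chi Et_u^4)^{1/2},
\]
so $E\bar t^{\,4}\le3\chi Et_u^4$. Also $E(E[t_u^2\mid G])^2\le4|u|^4+\chi Et_u^4$. It follows that
$\Var(\Var(t_u\mid G))=O(\chi Et_u^4)$ and that
\begin{equation}\label{Tlower}
T(u,u,u,u)=E(t_u-\bar t)^4-3E\Var(t_u\mid G)^2\ge Et_u^4/16-16|u|^4 .
\end{equation}
Gaussian integration by parts and Bessel's inequality give $|E\nabla^kf(G)|^2\le k!\Var f(G)$. Apply this to
$\bar t$ with $k=3$, and to $\Var(t_u\mid G)$ with $k=2$. We obtain, for all $u$,
\begin{equation}\label{flat}
|T(u,\cdot,\cdot,\cdot)|^2=O(\lambda^2|u|^2),\qquad|T(u,u,\cdot,\cdot)|^2=O(\lambda Et_u^4).
\end{equation}

(b) \emph{A useful direction.} We build a known subspace $S$, starting from $\{0\}$. Suppose that the component of
$a$ in $S^\perp$ has length above $\zeta/2$, and let $u_0$ be its direction. Restrict $T$ to $S^\perp$. Put
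$\kappa=c'\zeta^4/q$ for a small constant $c'$. By the bound on $q$, we may assume that $\kappa\ge10^4$. Let $u$
minimize
\[
|u-u_0|^2+T(u,u,u,u)/(2\kappa)
\]
over $u\in S^\perp$ with $|u|\le3$. The value at zero is one. So (\ref{Tlower}) gives $|u-u_0|^2\le1.1$ and
$Et_u^4=O(\kappa)$. The minimum is interior, and hence
\[
z:=u_0-u=T(u,u,u,\cdot)/\kappa .
\]
By (\ref{holder}), $|\ip ua|\le\zeta/8$. Thus $\ip za\ge3\zeta/8$.

(c) \emph{Guessing $z$.} Let $\gamma=c\zeta/\log d$ and $b=C(1+\lambda/\kappa)/\gamma^2=\tO(1+q/\tau)$. Let $\Pi$ be a
known orthogonal projection of rank $k$, initially that on $S^\perp$. Guess independent $Z,Z'\sim N(u,I/b)$ and put
$M=T(Z,Z',\cdot,\cdot)/\kappa$. Expanding in the two Gaussian errors and using (\ref{flat}), we get
\[
E|Mu-z|^2=O\Big(\frac\lambda{b\kappa}+\frac{\lambda^2}{b^2\kappa^2}\Big),\qquad
E|\Pi M|^2=O\Big(\frac\lambda\kappa+\frac{\lambda^2}{b\kappa^2}+\frac{k\lambda^2}{b^2\kappa^2}\Big).
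\]
So we may condition on $|Mu-z|\le\gamma$ and $|\Pi M|^2\le O(b)+\gamma^2k/2$. Let $\Pi'$ project on the left singular
vectors of $\Pi M$ whose singular values are at least $\gamma$. Its rank is at most $O(b/\gamma^2)+k/2$, and
$|(\Pi-\Pi')z|\le4\gamma$. After $\lceil\log d\rceil$ repetitions, $z$ is within $O(\gamma\log d)$ of a known subspace
of dimension $O(b/\gamma^2)$. Guess its coordinates there, and add the resulting vector to $S$.

This increases the squared length of the projection of $a$ on $S$ by $\Omega(\zeta^2)$. Since $|a|^2\le2$, it happens
$O(\zeta^{-2})$ times. At the end we guess the coordinates of that projection.
\end{IEEEproof}

\subsection{A Tree of Pieces}
Let $\mu$ be a known distribution with $Exx^T=I$ and $|x|^2\le2d$, in dimension at most $d$. Let $1/\zeta$ be mild, and
put $\zeta'=c\zeta/\log^4d$ and $\alpha=c\zeta'^4$. We split $\mu$ repeatedly, in stages
$k=1,\dots,k_0=\lceil\log\sqrt d\rceil$. The pieces are the nodes of a tree. Put $\lambda_k=d/2^k$.

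Each node carries a centered vector $z$, called its \emph{residual}. At the start of each stage, $z$ is $x$ minus its
mean in the node. A round of stage $k$ treats a node with $\Gamma=\Cov z\ne0$ as follows.
\begin{enumerate}
\item Choose an interval $[\ell,2\ell)$ of eigenvalues that carries a fraction $\Omega(1/\log d)$ of $\tr\Gamma^{1/2}$.
Let $r$ be the dimension of its eigenspace, and let $X$ be the projection of $z/\sqrt\ell$ on it. Put
$s=1+\min(\tr\Gamma/\lambda_k,\sqrt d)$.
\item If $r\le s\log^2d$, split by rounding $X$ to a grid of mesh $0.1$. Otherwise apply Lemma~\ref{regular} with
$\tau=s/r$ and accuracy $c\zeta'$.
\item In a regular child $P$, whiten $X$ on the eigenspace of $\Cov_PX$ with eigenvalues at least $0.01$. Regress $z$ on
these coordinates. Keep only the right singular directions of the regression matrix whose squared singular values are
at most $\Lambda_P=100\tr\Gamma/r$. Let $\xi_P$ be the centered coordinates that are kept, and let $R_P$ be their
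regression matrix. In all other children put $R_P=0$.
\item The new residual in a child $P$ is $z-E_Pz-R_P\xi_P$.
\end{enumerate}

We claim that a round reduces $E\tr\Gamma^{1/2}$ by a factor $1-\Omega(1/\log d)$. In units of $\sqrt\ell$, the chosen
block contributes at least $r$ before the round. After rounding, it contributes at most $r/20$. In a regular child, at
most $\tr\Cov_Pz/\Lambda_P$ directions are discarded, which is at most $r/100$ on average. So in the second case, by
Cauchy--Schwarz, the expected contribution is at most
\[
r/10+\sqrt{(r/100)\,2r}+\sqrt{0.02\cdot2r^2}<r/2 .
\]
The three terms come from the small eigenvalues, the discarded directions and the children that are not regular. The
claim follows because $\tr\Gamma^{1/2}$ is monotone, concave, and at most the sum of its values on two complementary
diagonal blocks.

We give each stage $O(\log^2d)$ rounds, so that $E\tr\Gamma^{1/2}\le d^{-4}$ at its end. The tree has $m^{O(\log^3d)}$
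nodes, so it is known. Draw a random path in the tree and then draw $x$ from its leaf. Let $\cF_k$ be the node at the
end of stage $k$, which we also regard as a distribution. A round has information $\tO(s)$, and $E\tr\Gamma\le d$. Hence
\begin{equation}\label{info}
E\,\KL(\cF_k\|\mu)=\tO(2^k).
\end{equation}
Stage $k$ yields a representation
\begin{equation}\label{decomp}
x=a_k+\sum_{\rm rounds}R_P\xi_P+z_k ,
\end{equation}
where $a_k$ is determined by $\cF_k$ and $z_k$ is the last residual. The second moment matrix of $a_k$ is at most $I$,
and so is that of the term from each round. This is because each round divides $z$ into three uncorrelated parts, and
$a_k$ is a sum of martingale differences.

For a set, or a function $A$ with values in $[0,1]$, define
\[
\beta_\alpha(A)=\sqrt d+\sum_{k=1}^{k_0}\lambda_k\,P\big[E[A\mid\cF_k]\ge\alpha\big].
\]
This is small when few nodes contain a substantial fraction of $A$.

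\begin{lemma}\label{tree}
(i) For every set $V$ there is a random variable $W\ge0$, with $E[W1_V]=\tO(\beta_\alpha(V))$, that has the following
property. If $Eh^2\le1$ and $h$ is supported on $V'\subseteq V$, then a vector within $\zeta$ of $E[xh]$ costs
$\tO(1+E[W1_{V'}])$.
(ii) For every function $A$ with values in $[0,1]$, the matrix $E[Axx^T]$ has $\tO(\beta_\alpha(A))$ eigenvalues above
$16\zeta^2$.
\end{lemma}
\begin{IEEEproof}
(i) Call a node \emph{crowded} if it gives $V$ probability at least $2\alpha$. For $0\le k<k_0$, let $\mathcal E_k$ be the
event that the first crowded node on the path belongs to stage $k+1$. Here the root belongs to stage 1. Let
$\mathcal E_{k_0}$ be the event that no node on the path is crowded. Conditioning on the first crowded node gives
\[
P[V\cap\mathcal E_k]\le2P\big[E[1_V\mid\cF_{k+1}]\ge\alpha\big]\qquad(k<k_0).
\]
Put $W=\sum_{k=0}^{k_0}\lambda_k1_{\mathcal E_k}+\sum\tr\Gamma/\sqrt d$, where the second sum is over all rounds on the path.
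Then $E[W1_V]=\tO(\beta_\alpha(V))$. It suffices to approximate $E[xh_k]$ for each $h_k=h1_{\mathcal E_k}$.

Let $k\ge1$. First set $h_k$ to zero on the nodes $\cF_k$ with $\tr\Cov z_k>d^{-4}$. These have probability at most
$d^{-2}$, so $E[xh_k]$ changes by $O(d^{-1/2})$. Now use (\ref{decomp}). The term $z_k$ is negligible. In every node of
stage $k$, the variable $h_k$ is nonzero with conditional probability at most $2\alpha$. Hence
$|E[a_kh_k]|\le\sqrt{2\alpha}$.

The term from one round is $\sum_Pp_PR_Pm_P$, where $m_P=E[\xi_Ph_k\mid P]$ and $p_P$ is the probability of $P$. Put
$g_P^2=E[h_k^2\mid P]$ and $q_P=P[h_k\ne0\mid P]$. By Lemma~\ref{regular}, $\xi_P$ is the image of a $\tau_P$-regular
vector under a known map of operator norm $O(1)$, up to an error with covariance at most $\zeta'^2I/4$. So
Lemma~\ref{sparse} gives $\hat m_P$ within $\zeta'g_P$ of $m_P$. Apart from the scalar $g_P$, it costs $\tO(q_P/\tau_P)$.
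The additive term in that lemma is absorbed, because its first claim lets us take $\hat m_P=0$ when $q_P/\tau_P$ is below
$c\zeta'^4/\log d$.

We do this only for a sample of the nodes. The learner draws each $P$ a Poisson number of times, with mean
$n_P=p_P\Lambda_P/\zeta'^2$. The expected sample size is $\tO(d)$. We name the sampled nodes with $\hat m_P\ne0$, guess
their vectors independently, and form
\[
\sum_{P\ \rm sampled}(p_P/n_P)R_P\hat m_P .
\]
Its bias is at most $\zeta'$, because $\sum_Pp_PR_PR_P^T\preceq I$ and $\sum_Pp_Pg_P^2\le1$. Its variance is
$O(\sum_Pp_P^2\Lambda_Pg_P^2/n_P)=O(\zeta'^2)$. The same bound controls the scalars $g_P/\sqrt{\Lambda_P}$ in the sample, so
each of them costs $O(\log d)$. Since $\Lambda_P/\tau_P\le100(\lambda_k+\tr\Gamma/\sqrt d)$, the expected cost is
\[
\sum_Pn_P\,\tO(q_P/\tau_P)=\tO(E[W1_{V'}]).
\]
By Markov's inequality, we may condition on both the error and the cost being within a constant factor of these bounds.

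For $k=0$ we sample single outcomes instead of nodes, with total intensity $2d/\zeta'^2$. We give the value of $h_0$ at
those where it is nonzero. The variance is at most $\zeta'^2$, and the expected cost is $\tO(dP[V'\cap\mathcal E_0])$. There
are $O(\log^3d)$ terms in all, so the total error is at most $\zeta$.

(ii) Let $V$ be an event of probability $A(x)$ given $x$, decided by an independent coin. The proof of (i) applies to it
unchanged. Suppose that there are $n$ eigenvalues above $16\zeta^2$. Every vector of length at most $4\zeta$ in their
eigenspace equals $E[xh]$ for some $h$ supported on $V$ with $Eh^2\le1$. So the learner's sampler comes within $\zeta$ of
each such vector with probability $2^{-\tO(\beta_\alpha(A))}$. But any one output is that close to at most a fraction
$4^{-n}$ of this ball.
\end{IEEEproof}

\subsection{Passing Through Many Scales}
We now fix the parameters, in the following order:
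\[
\zeta_1=\frac c{\sqrt{\log d}},\qquad\gamma=\frac{c\zeta_1^2}{\log^2d},\qquad\zeta=c\sqrt{\frac\gamma{\log d}},\qquad
K=\frac{4\ln d}\alpha,\qquad\alpha'=\frac1{100K}.
\]
The tree and the number $\alpha$ are those of the previous subsection for this $\zeta$.

\begin{lemma}\label{zoom}
Let $\theta>0$ and suppose that $\beta_{\alpha'}(\{|t|>\theta\})\le B$, where $B=\tO(\sqrt d)$. Then a subspace $U$ of
dimension $\tO(B)$ with $\dist(w,U)\le d^7\theta$ costs $\tO(B)$.
\end{lemma}
\begin{IEEEproof}
We remove the points with large $|t|$ while damaging the second moment matrix in only a few directions. The subspace
$U$ will consist of the damaged directions.

(a) \emph{Small and large points.} Draw $d^{10}$ points from $\mu$. Let $Z$ consist of those with $|t|\le\theta$, and put
$S_Z=\sum_{z\in Z}zz^T$. Let $G=\{x:xx^T\preceq S_Z\}$ and let $V$ be its complement. The learner knows the sample, but not
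$Z$ or $G$. On $G$ we have $|t|\le d^5\theta$. The leverage scores of any set of vectors sum to at most $d$. So, by
exchangeability, $V\cap\{|t|\le\theta\}$ has expected mass at most $2d^{-9}$. We condition on this mass being at most
$d^{-8}$. Then $\beta_{2\alpha'}(V)\le2B$.

(b) \emph{Weights and prices.} The learner keeps weights $\rho(x)$, which start at one and only decrease. It also keeps a
set of \emph{anchors} from $Z$, initially empty. Put
\[
\Sigma=E[\rho xx^T]+d^{-15}\sum_{\rm anchors}zz^T .
\]
The anchor term is at most $2d^{-4}I$. Inverses of $\Sigma$ are taken on its range. Define the \emph{price} $\omega$ of a point
by
\[
f_k=E[1-\rho\mid\cF_k],\qquad\phi(f)=\min(1,e^{K(f-\alpha/2)}),\qquad\omega(x)=\sum_{k=1}^{k_0}\lambda_kE[\phi(f_k)\mid x].
\]
Prices lie in $[1/(2d),d]$ and only increase. A point becomes expensive when its nodes have lost much weight.

To \emph{filter} a score $s(x)\ge0$, divide the points into the dyadic bands of $s/\omega$ between $d^{-3}$ and $d^{27}$, and a
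top band $\{s/\omega\ge d^{27}\}$. Choose the band with the largest share of $E[\rho s]$. If it is the top band, set $\rho=0$
on it. Otherwise multiply $\rho$ by $1-1/K$ on it. The step is \emph{wasteful} if $G$ carries more than half of the score in
the chosen band.

(c) \emph{The procedure.} Let $\Lambda$ be a mild quantity to be fixed in (f). At each moment we perform the first of the
following actions that applies.
\begin{enumerate}
\item \emph{Anchor.} Suppose that $\ip uz^2>d^{15}u^T\Sigma u$ for some $u$ and some $z\in Z$. Add as an anchor a point of $Z$
that maximizes $\ip uz^2$.

\item \emph{Free step.} Let $\Pi_0$ project on the eigenspace of $\Sigma$ with eigenvalues in $(0,1/2)$. Put
$\tilde x=\Pi_0\Sigma^{-1/2}x$. Let $H_{-1}$ contain all points. For $i=0,1,\dots$, until $\Pi_i=0$, put
\[
H_i=\{x\in H_{i-1}:|\Pi_i\tilde x|^2\ge\Lambda\omega(x)\},\qquad M_i=E[\rho1_{H_i}\Pi_i\tilde x\tilde x^T\Pi_i].
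\]
If $\tr M_i\ge\gamma\,\mathrm{rank}\,\Pi_i$, filter the score $1_{H_i}|\Pi_i\tilde x|^2$. This completes the step, and we call
$\mathrm{rank}\,\Pi_i$ its rank. Otherwise let $\Pi_{i+1}$ project on the eigenspace of $M_i$ with eigenvalues at least $2\gamma$.
This at least halves the rank. If we reach $\Pi_i=0$, no free step applies.

\item \emph{Stop.} If $\sigma^2:=E[\rho t^2]\le d^{13}\theta^2$, output the eigenspace $U$ of $\Sigma$ with eigenvalues below $1/2$.
Then $\dist(w,U)^2\le2w^T\Sigma w\le d^{14}\theta^2$.

\item \emph{Paid step.} Guess $v$ with $|\Sigma^{1/2}(v-w/\sigma)|\le\zeta_1$, and filter the score $\ip vx^2$.
\end{enumerate}
Whenever we filter, $S_Z\preceq d^{25}\Sigma$. Every score is at most $4x^T\Sigma^{-1}x$, so the top band contains no point of $G$.
Filtering any other band removes mass at least $d^{-30}$. Hence the procedure stops after $m+d^{O(1)}$ steps.

The learner performs the free steps by itself. We name each anchor in advance, and the learner adds it at the first moment
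when $zz^T\preceq d^{15}\Sigma$ fails for it. So an anchor costs $O(\log d)$, however many free steps precede it.

(d) \emph{One paid step.} No free step applies. Take $H_i=\emptyset$ when $\Pi_i=0$, and put $\hat x=\Pi_i\tilde x$ for
$x\in H_{i-1}\setminus H_i$. Then $|\hat x|^2\le\Lambda\omega$ and
\[
\tilde x-\hat x=\sum_i1_{H_i}(\Pi_i-\Pi_{i+1})\tilde x .
\]
Each of these $O(\log d)$ terms has second moment matrix at most $2\gamma I$ under $\rho\mu$.

Let $V'=\{\sigma/d\le|t|\le d^2\sigma\}$, which is a subset of $V$, and let $h=\rho t1_{V'}/\sigma$. The anchors and the points
outside $V'$ make a negligible contribution to the following identity. For $|t|>d^2\sigma$, this is because those points have
weight at most $d^{-4}$. Up to an error $O(\sqrt\gamma\log d)$, we have
\begin{equation}\label{paid}
\Sigma^{1/2}w/\sigma=(I-\Pi_0)\Sigma^{-1/2}E[xh]+E[\hat xh].
\end{equation}
The matrix in the first term has operator norm at most $\sqrt2$. We approximate $E[xh]$ by Lemma~\ref{tree}(i). We approximate
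$E[\hat xh]$ by Poisson sampling with intensity $\Lambda\omega\mu/\zeta^2$, giving the value of $h$ at the sampled points of $V'$. This
estimate has variance at most $\zeta^2$. So the step costs $\tO(1+E[(W+\omega)1_{V'}])$.

The chosen band has score $\Omega(1/\log d)$, while all of $G$ has score at most $(\zeta_1+1/d)^2$. So a paid step is never wasteful.
The band also carries a fraction $\Omega(1/\log d)$ of $E[\rho t^2]$. So $\sigma^2$ falls by a factor $1-\Omega(1/(K\log d))$. It
follows that each point belongs to $V'$ in only $O(K\log^2d)$ paid steps.

(e) \emph{The damage.} From now on $\rho$ and $\omega$ without an index denote final values. Put
$\Omega=E\omega=\sum_k\lambda_kE\phi(f_k)$. Initially this quantity is at most one.

A step on a dyadic band changes each $f_k$ by at most $1/K$. So it increases the mean price by at most $2K$ times the total price
of the weight removed. If the step is not wasteful, at least a quarter of this price lies on $V$. If it is a wasteful step of
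rank $r$, this price is at most $r/(K\Lambda)$. A step on the top band removes only weight from $V$. It increases the mean price by at
most $K$ times the final price of that weight. Let $r^*$ be the sum of the ranks of the wasteful steps. We conclude that
\[
\Omega\le1+8K\,E[\omega1_V]+2r^*/\Lambda .
\]
On the other hand,
\[
E[\omega1_V]=\sum_k\lambda_kE\big[\phi(f_k)E[1_V\mid\cF_k]\big]\le2B+2\alpha'\Omega .
\]
Hence $\Omega=O(KB+r^*/\Lambda)$.

Put $A=1-\rho1_G$. If $E[A\mid\cF_k]\ge\alpha$, then $\phi(f_k)=1$ or $E[1_V\mid\cF_k]\ge2\alpha'$. So
$\beta_\alpha(A)\le\Omega+2B$. Let $S$ be the eigenspace of $E[Axx^T]$ with eigenvalues at most $16\zeta^2$, and let $n$ be its
codimension. By Lemma~\ref{tree}(ii),
\begin{equation}\label{nbound}
n=\tO(B+r^*/\Lambda),
\end{equation}
where the hidden factor does not depend on $\Lambda$.

(f) \emph{The wasteful steps.} At time $j$ put $\Gamma_j=E[\rho_j1_Gxx^T]+d^{-25}S_Z$. These forms decrease with $j$, lie between
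$d^{-25}S_Z$ and $2S_Z$, and are at least $I/2$ on $S$. Consider the quotient forms $u\mapsto\min_{s\in S}(u+s)^T\Gamma_j(u+s)$, modulo
their common kernel. They live in dimension at most $n$, so their log-determinant falls by $O(n\log d)$ in total.

Take a wasteful step of rank $r$ at time $j$. Then $\Gamma_j\preceq2\Sigma_j$ and $\Gamma_{j+1}=\Gamma_j-D/K$, where $D\preceq\Gamma_j$ is
the contribution of the points of $G$ in the band. There are $\Sigma_j$-orthonormal vectors $u_1,\dots,u_r$ in the range of $\Pi_0$
with
\[
\sum_iu_i^TDu_i\ge\gamma'r,\qquad\gamma'=\gamma/O(\log d).
\]
Let $s\in S$ be a unit vector. Since $s^T\Sigma_js\ge1-16\zeta^2$ and $\Sigma_j\preceq(1+2d^{-4})I$, we have $|\Pi_0s|=O(\zeta)$. So
$s^T\Sigma_ju_i=O(\zeta)$. The difference $\Sigma_j-\Gamma_j$ is a signed sum of three positive semidefinite terms, coming from $V$, the
anchors and $S_Z$. Each is at most $\Sigma_j$ and has value $O(\zeta^2)$ at $s$. By Cauchy--Schwarz, $s^T\Gamma_ju_i=O(\zeta)$.

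Thus the $\Gamma_j$-orthogonal projection of $u_i$ on $S$ has $\Gamma_j$-length $O(\zeta)$. Subtract it from $u_i$. The resulting vectors
have $\Gamma_j$-Gram matrix at most $2I$. Their values under $D$ still sum to at least $\gamma'r/4$, by the choice of $\zeta$. So $D$ has trace at
least $\gamma'r/8$, relative to $\Gamma_j$, on the $\Gamma_j$-orthogonal complement of $S$. The log-determinant therefore falls by at least
$\gamma'r/(8K)$.

It follows that $r^*=O(nK\log d/\gamma')$. For a large enough mild $\Lambda$, (\ref{nbound}) now gives $n=\tO(B)$, and then
$\Omega=\tO(B)$. Also $\dim U\le n$, because $\Sigma\succeq I/2$ on $S$.

(g) \emph{The total cost.} The left side of (\ref{paid}) has length at least one. So in a paid step, $|E[\hat xh]|\ge1/4$ or
$|E[xh]|\ge1/4$. The projection of $E[xh]$ on $S$ has length at most $4\zeta$. In either case, therefore,
\[
E\big[(\Lambda\omega+|\Pi_{S^\perp}x|^2)1_{V'}\big]\ge1/20 .
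\]
By the last sentence of (d), there are $\tO(\Omega+n)=\tO(B)$ paid steps, and their total cost is $\tO(B)$.

It remains to count the anchors. Put $Q_0=d^{15}E[\rho xx^T]+d^{-10}S_Z$. Let $Q_i$ be $Q_0$ plus the sum of $zz^T$ over the first $i$
anchors. If the next anchor $z$ is chosen for the direction $u$, then $u^TQ_iu\le2\ip uz^2$. So each anchor multiplies the determinant,
on the range of $Q_0$, by at least $3/2$. But $Q_i\preceq Q_0+S_Z$. The eigenvalues of $S_Z$ relative to $Q_0$ are at most $d^{10}$, and by
restriction to $S$ all but $n$ of them are at most $4d^{-4}$. So there are $O(1+n\log d)$ anchors. This completes the proof.
\end{IEEEproof}

\subsection{Increasing the Correlation}
\begin{theorem}\label{weak}
There are $L=\tO(\sqrt d)$ and a randomized algorithm with the following property. Given $m\le2^{O(L)}$ unlabeled points, it outputs
$T\in[-1,1]^m$ in time $2^{\tO(\sqrt d)}$. For every $y\in[-1,1]^m$ and every linear classifier $f$,
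\[
\frac1m\sum_iy_if(x_i)\ge2\varepsilon\qquad\text{implies}\qquad E\Big(\frac1m\sum_iy_iT_i\Big)^2\ge2^{-O(L)} .
\]
\end{theorem}
\begin{IEEEproof}
Fix $y$ and $f=\sign t$, and write $\cor\nu=E_\nu[y\sign t]$. We will choose $L$ with $\sqrt d\le L\le d$ in (c).

(a) \emph{States.} A \emph{state} is a distribution $\mu$, in coordinates where $Exx^T=I$ and $|x|^2\le2d$, together with its tree. We
allow restriction to a subspace, linear maps and positive rescaling of the points. With $w$ changed accordingly, these preserve $\sign t$.

From any known $\nu$ we can reach, at cost $O(\log d)$, a state $\mu\le d^4\nu$ with $\cor\mu\ge\cor\nu-1/d$. To see this, round the weights
of $\nu$ down to multiples of $1/(md^3)$. Apply Fact~1 repeatedly to the resulting multiset until mass at most $d^{-3}$ is left. This gives
$O(d\log d)$ sets, each of mass at least $d^{-4}$. Whiten the one with the largest correlation.

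At a state $\mu$, a \emph{probe} chooses a random stage $k$ and draws $\cF_k$. With probability $1/2$ it takes $\nu=\cF_k$ and $g=0$.
Otherwise it runs the sampler of Lemma~\ref{zoom} on $\mu$, and then that of Lemma~\ref{resolve} on $\cF_k$. It takes $\nu$ to be the resulting
piece, and $g$ to be a random function from the list for that piece (or zero if there is none). Finally it picks $j\in\{0,\dots,L\}$ at random.
It conditions $\nu$ on the \emph{shell} $\{2^{j-1}<d\nu/d\mu\le2^j\}$, omitting the lower bound when $j=0$. Call the result $\nu^*$. The state is
\emph{stuck} if both of the following hold:
\begin{align}
P\big[\nu^*\le2^b\mu,\ \cor\nu^*\ge\cor\mu+b/L\big]&<2^{-b}\quad\text{for all integers }b\in[\log d,L],\label{stuck1}\\
P\big[\nu^*\le2^{2L}\mu,\ |E_{\nu^*}[yg]|\ge2^{-L}\big]&<2^{-L}.\label{stuck2}
\end{align}

(b) \emph{What a stuck state implies.} Let $\nu$ be a random distribution that costs $b$ relative to the probe. Put
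$e=C(b+\log d+E\,\KL(\nu\|\mu))/L$. We claim that
\begin{equation}\label{stuck3}
E(\cor\nu-\cor\mu)_+\le e,\qquad E\big[1_{\nu\text{ is $b$-resolved}}\,(\cor\nu-\varepsilon/2)_+\big]\le e .
\end{equation}
We may assume that $b\le L/3$. Draw a shell of $\nu$ with probability equal to its mass. Its index has mean $O(1+E\,\KL(\nu\|\mu))$. So the shells
of index above $L$, together with those of mass below $d^{-3}$, have probability at most $e/10$. Choosing any other shell costs $O(\log d)$, and
such a shell satisfies $\nu^*\le2^jd^3\mu$.

Apply (\ref{stuck1}) with $j+b+O(\log d)$ in place of $b$. If this number exceeds $L$, use the trivial bound instead. Except with probability
$1/d$, we get $\cor\nu^*\le\cor\mu+O(j+b+\log d)/L$. This proves the first inequality.

For the second, choose the function $g$ in the list that maximizes $|E_{\nu^*}[yg]|$. This costs a further $b$. By (\ref{stuck2}), the maximum is
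below $2^{-L}$ except with probability $1/d$. The resolving function $p$ then has $|E_{\nu^*}[yp]|\le2^{b-L}$. The second inequality follows,
since $\cor\nu\le\varepsilon/2+E_\nu[yp]$ and $|p|\le2$.

(c) \emph{No state with $\cor\mu\ge\varepsilon$ is stuck.} Suppose that one is. We show that
\begin{equation}\label{induct}
\beta_{\alpha'}(\{|t|\ge\theta\})\le B
\end{equation}
for every value $\theta$ of $|t|$, where $B=\tO(\sqrt d)$ is chosen below. We go through these values in decreasing order. The set $\{|t|>\theta\}$ is
either empty or the set from the previous value. So Lemma~\ref{zoom} gives a subspace $U$ for $\theta$, at cost $\tO(B)$.

Fix $k$. Call the node $\cF_k$ \emph{bad} if it gives $\{|t|\ge\theta\}$ mass at least $\alpha'$ and has $\KL(\cF_k\|\mu)\le\sqrt d$. Let $\pi$ be the
probability of a bad node, and suppose that $\pi\ge1/d$. Then a random bad node costs $O(\log d)$. Apply Lemma~\ref{resolve} to it. The resulting
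piece is resolved with probability at least $\alpha'-O(1/d)$. By (\ref{stuck3}),
\[
E[\cor\cF_k\mid\text{bad}]\le\cor\mu-\varepsilon\alpha'/2+\tO(B)/L\le\cor\mu-\varepsilon\alpha'/4 ,
\]
provided that $L$ is a large enough mild multiple of $B$.

On the other hand, $E\cor\cF_k=\cor\mu$. Apply (\ref{stuck3}) to $\cF_k$ itself and use (\ref{info}). We get
\[
\pi\varepsilon\alpha'/4\le E(\cor\cF_k-\cor\mu)_+=\tO(2^k)/L .
\]
Thus $\pi=\tO(2^k/\sqrt d)$, and this also holds if $\pi<1/d$. By (\ref{info}), the nodes with divergence above $\sqrt d$ have probability
$\tO(2^k/\sqrt d)$ as well. Multiplying by $\lambda_k$ and summing over $k$ bounds the left side of (\ref{induct}) by $\tO(\sqrt d)$. The hidden factor
depends on neither $B$ nor $L$. We take this bound as $B$, and then choose $L$. This proves (\ref{induct}).

For the least value of $\theta$, the set in (\ref{induct}) is the whole support. The left side is then at least $\lambda_1=d/2>B$, which is a
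contradiction.

(d) \emph{The algorithm.} Pass from the uniform distribution $\mu_0$ to a state. At each state run a probe. With probability $1/2$, pass from $\nu^*$
to a new state. Otherwise output $T=2^{-CL}g\,d\nu^*/d\mu_0$, clipped to $[-1,1]$. Output zero if a guess is invalid or if more than $2L$ moves are made.

With probability $d^{-O(1)}$, the first state has correlation at least $\varepsilon$. By (c), every such state violates (\ref{stuck1}) or (\ref{stuck2}).
Suppose that it violates (\ref{stuck1}) for some $b$. Then, with probability $2^{-O(b)}$, the next state gains $b/(2L)$ in correlation and its density
grows by a factor of at most $2^{O(b)}$. The values of $b$ along such moves sum to at most $2L$. So, with probability $2^{-O(L)}$, we reach a state
$\mu\le2^{O(L)}\mu_0$ that violates (\ref{stuck2}). There, with probability at least $2^{-L-1}$, the output has correlation at least $2^{-O(L)}$ with
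$y$ in absolute value.
\end{IEEEproof}

\subsection{The Learning Algorithm}
\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Given $m$ points, run the algorithm of Theorem~\ref{weak} independently $M=2^{O(L)}$ times. Give the $i$-th point the feature vector
$\varphi_i=(T_i^{(1)},\dots,T_i^{(M)})/\sqrt M$, which has length at most one. With probability at least $1-\varepsilon$, every $\ip{\varphi_i}{\varphi_j}$ differs from
$E[T_iT_j]$ by at most half of the lower bound in Theorem~\ref{weak}. On this event there is $D=2^{O(L)}$ such that $|m^{-1}\sum_iy_i\varphi_i|\ge1/D$,
simultaneously for all $y$ covered by that theorem. For every linear classifier $f$, the minimax theorem gives
\[
\min_{|a|\le D}\frac1m\sum_i|f(x_i)-\ip a{\varphi_i}|
=\max_{y\in[-1,1]^m}\Big[\frac1m\sum_iy_if(x_i)-D\Big|\frac1m\sum_iy_i\varphi_i\Big|\Big]\le2\varepsilon .
\]

Take $m=\lceil CD^2/\varepsilon^2\rceil$ and draw $m-1$ training examples. To classify a point $x$, insert it at a uniformly random position $i$ in the
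training sequence. Compute the feature vectors of all $m$ points, which uses no labels. Run online gradient descent on the first $i-1$ examples,
with loss $|\hat y-\ip a\varphi|$ on the ball $|a|\le D$. Clip the resulting prediction to $[-1,1]$, and output a random sign with this mean.

For a random test example, the whole sequence consists of independent examples. The average regret of online gradient descent is $O(D/\sqrt m)$
\cite{Zink}. The probability of a wrong sign is at most half of the absolute loss. So the expected risk is at most $\inf_fR^\eta(f)+3\varepsilon$.

Fix all random choices, so that the classifier is deterministic. By Markov's inequality, its excess risk is at most $4\varepsilon$ with probability
$\Omega(\varepsilon)$. Make $O(\varepsilon^{-1}\log(1/\delta))$ independent attempts and select the best on fresh examples. Dividing $\varepsilon$ by a constant
completes the proof.
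\end{IEEEproof}

{\bf Remark~1}: The last step minimizes a convex loss. This is consistent with the counterexamples of \cite{MS}, which concern linear functions of the
given features. Here the features are built from the unlabeled points, and they approximate the \emph{signs} of all linear functions at once.

\section{Some Consequences for Noisy Labels}
We now return to the two cases in which Manwani and Sastry showed the 0-1 loss to be noise tolerant.

\begin{corr}
Suppose that $\eta_x\le\eta<1/2$ for all $x$. Suppose also that either (i) the noise is uniform, or (ii) some linear classifier has zero clean risk.
Then, from noisy examples alone, one can find with probability at least $1-\delta$ a classifier $h$ with $R(h)\le\inf_fR(f)+\varepsilon$. For fixed
$\eta$, $\varepsilon$ and $\delta$, this takes time $2^{\sqrt d(\log d)^{O(1)}}$.
\end{corr}
\begin{IEEEproof}
As in \cite{MS}, every classifier satisfies $R^\eta(h)=E\eta_x+E[(1-2\eta_x)1_{h(x)\ne y_x}]$. In either case, an excess of $(1-2\eta)\varepsilon$ in
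noisy risk therefore gives an excess of at most $\varepsilon$ in clean risk. Apply Theorem~\ref{main} with accuracy $(1-2\eta)\varepsilon$.
\end{IEEEproof}

{\bf Remark~2}: The learner does not estimate the noise rates. It uses the bound $\eta$ only to choose its accuracy.

\section{Conclusion}
We have shown that the least 0-1 risk of a linear classifier can be matched, up to any fixed error, in time $2^{\sqrt d(\log d)^{O(1)}}$. The features
and the labels are arbitrary. So the noise tolerance of the 0-1 loss is available in this time, up to the same error, for every feature distribution.

Several questions remain. Our classifier is not linear, and evaluating it takes about as long as training. The exponent stays $d^{1/2+o(1)}$ when
$\log(1/\varepsilon)=o(\log d/\log\log d)$, and it would be good to make its dependence on $1/\varepsilon$ polynomial. We prove no lower bound. However, a
smaller power of $d$ would also improve on the bound of \cite{SSS} for margin $1/\sqrt d$. Finally, the logarithmic factors in our proof are large, and
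a practical method would need a much simpler construction of the features.

\end{document}
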